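# Which context sequences allow concave rewards to be maximized? A characterization, minimax rates, and an application to fair ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with concave rewards (CBCR) when contexts are not i.i.d. Regret is known to vanish for i.i.d. contexts, but not for adversarial ones. We locate the boundary: a context sequence allows vanishing regret on every Lipschitz CBCR problem if and only if its empirical distribution oscillates slowly. We then determine minimax rates in terms of the *drift* $\varepsilon$, which measures how far running averages of the feasible reward set are from their final value. With a fixed number of rewards, the rate is $\varepsilon\ln(1/\varepsilon)$ at a known horizon. It is $\sqrt\varepsilon$, up to a logarithm, if regret must be small at all times. The best dimension-free rate is $\varepsilon^{1/3}$. All upper bounds are reductions to scalar-reward contextual bandits. In fair ranking, seasonal users can make the smoothed Frank-Wolfe algorithm suffer constant regret, whereas our reduction keeps the i.i.d. rate up to logarithms.

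## 1 Introduction

A recommender system that cares about fairness of exposure optimizes a concave function of several time-averaged rewards. Do et al. (2023) reduce this problem, CBCR, to a contextual bandit with one scalar reward. Their reduction is anytime, and its overhead has no explicit dependence on the number $D$ of rewards. It assumes i.i.d. contexts, although real audiences change with the hour and the season.

Their analysis rests on the convex set of feasible average rewards, and on the fact that i.i.d. samples approximate its support function. Such an approximation also holds for many sequences that are far from independent. We ask: *is it enough that the feasible set stabilizes, and how does the speed of stabilization govern the regret?*

We first give an exact answer for individual sequences (Theorem 2). Vanishing regret is possible precisely when the empirical distributions of the first $\lambda T$ and the first $T$ contexts approach each other, for every $\lambda\in(0,1)$. They need not converge. When this condition fails, even a clairvoyant learner fails on a ranking problem with two items.

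We then find the rates (Table 1). Under drift, being anytime and being dimension-free each worsen the exponent of the regret. Neither effect appears with i.i.d. contexts.

| | Fixed $D\ge3$ | Arbitrary $D$ |
|---|---|---|
| Regret at a known horizon | $\Theta(\varepsilon\ln(1/\varepsilon))$ | $\Theta(\varepsilon^{1/3})$ |
| Regret at all times | $\tilde\Theta(\varepsilon^{1/2})$ | $\Theta(\varepsilon^{1/3})$ |

*Table 1: Minimax regret under drift $\varepsilon$, for $CT^{-1/2}\le\varepsilon\le T^{-\Omega(1)}$ and known mean rewards. Unknown mean rewards add at most twice the average scalar regret.*

**Related work.** Agrawal and Devanur (2014) introduced bandits with concave rewards and their solution by online learning in the dual. Adversarial inputs preclude vanishing regret in such globally coupled problems (Mannor et al., 2009; Slivkins et al., 2023).

Several models lie between the two extremes. For online allocation, Balseiro et al. (2023) and Liao et al. (2022) treat corrupted, ergodic and periodic inputs, with average regret $\tilde O(\sqrt{q/T})$ for period $q$. Their corruption measures add up per-round deviations, whereas drift lets deviations cancel. An et al. (2024) use a pathwise notion of stationarity based on splitting the horizon.

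The closest rates concern benchmarks that must satisfy constraints on windows of length $q$. Liakopoulos et al. (2019) obtain an upper bound $(q/T)^{1/3}$. Braverman et al. (2025) obtain a tight $\sqrt{q/T}$ term for one resource, using slowly moving prices and a random-walk lower bound. Our benchmark is the unrestricted optimum. To our knowledge, the characterization and the separations of Table 1 are new.

## 2 Maximization of concave rewards with arbitrary contexts

**Notation.** Norms are Euclidean, $x_\pm=\max(\pm x,0)$, and $[x]_\rho$ is $x$ clipped to $[-\rho,\rho]$. For a horizon $T$ and $\delta\in(0,1)$, let $\Lambda=\ln(4T^2/\delta)$.

**Setting.** At round $t$, the environment picks a distribution $P_t$ on a context space $\mathcal X$, possibly depending on the past. The learner sees $x_t\sim P_t$, but not $P_t$. It chooses $a_t\in\mathcal A\subseteq\mathbb R^K$ and observes $r_t\in\mathbb R^D$ with conditional mean $\mu(x_t)a_t$. We keep the basic assumption of Do et al. throughout.

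**Assumption A.** $\mathcal A$ is compact. All $r_t$ and $\mu(x)a$ lie in a compact convex set $\mathcal K$ of diameter $D_{\mathcal K}$. The known objective $f$ is concave, and $L$-Lipschitz on an open set containing $\mathcal K$. We write $B=2LD_{\mathcal K}>0$.

Let $\mathcal S_t$ be the set of vectors $\mathbb E_{x\sim P_t}[\mu(x)\pi(x)]$ over all policies $\pi:\mathcal X\to\operatorname{conv}\mathcal A$. It is compact and convex, with support function
$$h_t(w)=\mathbb E_{x\sim P_t}\max_{a\in\mathcal A}\langle w,\mu(x)a\rangle$$
(Do et al., Lemmas 7 and 8).

**The learning problem.** Let $f_t^*$ be the maximum of $f$ on $(\mathcal S_1+\dots+\mathcal S_t)/t$, and let $\hat s_t=(r_1+\dots+r_t)/t$. The *regret* and the *uniform regret* are
$$R_T=f_T^*-f(\hat s_T),\qquad \bar R_T=\max_{t\le T}\frac tT R_t .$$
If $P_t$ is constant, $f_T^*$ is the benchmark of Do et al. A *fixed sequence* of contexts corresponds to point masses $P_t$, and then $f_T^*$ is the optimum in hindsight.

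**Drift.** Let $\mathcal W$ be the convex hull of the supergradients of $f$ on $\mathcal K$, and let $H_t=h_1+\dots+h_t$. Define
$$\Delta_T=\max_{t\le T}\max_{w\in\mathcal W}\Big|H_t(w)-\frac tT H_T(w)\Big|,\qquad \varepsilon_T=\frac{\Delta_T}{BT}.$$
We call $\varepsilon_T$ the drift. It is zero for constant $P_t$. Hypotheses on the drift only need to hold on the realized path.

**Example 1 (Fair ranking with two items).** A context specifies the position weight $b\in[0,1]$ of a single slot, and item values $(1\pm c)/2$ with $c\in[-1,1]$. The action $a=\pm1$ selects an item. The reward $r=\frac b2(1+a,\,1-a,\,1+ac)$ lists the two exposures and the user utility, without noise. The objective is $f(z)=z_3-|z_1-z_2|/2$, the Gini trade-off of Do et al. with $\beta=1$. Here $B$ is an absolute constant.

## 3 Reductions to scalar-reward bandits under drift

Our reductions use the interface of Do et al. Before round $t$ they choose a direction $w_t\in\mathcal W$. A scalar bandit algorithm receives the context $(w_t,x_t)$, picks $a_t$, and gets the reward $\langle w_t,r_t\rangle$. Its regret is
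$$R_T^{\rm scal}=\sum_{t\le T}\Big(\max_{a\in\mathcal A}\langle w_t,\mu(x_t)a\rangle-\langle w_t,r_t\rangle\Big).$$
The difficulty is that a fast-moving direction follows the seasons. It pays to correct imbalances that later contexts would have corrected for free.

### 3.1 An anytime reduction, and a characterization

Our first algorithm is online gradient descent (Zinkevich, 2003) on blocks. It takes a sequence $0\le d_1\le d_2\le\cdots$, where $d_t$ is known at the end of round $t$. Let $\phi(w)=\max_{z\in\mathcal K}\{f(z)-\langle w,z\rangle\}$.

> **Algorithm 1: Lazy-OGD.** Start from any $w^1\in\mathcal W$. For $j=1,2,\dots$:
>
> 1. Let $z^j$ attain the maximum in $\phi(w^j)$.
> 2. Use the direction $w^j$ until the first round $t$ at which the length $n_j$ of the current block satisfies $n_j\ge t^{1/3}d_t^{2/3}$.
> 3. Let $w^{j+1}$ be the projection on $\mathcal W$ of $w^j-\eta_j\sum_{t\in\text{block }j}(r_t-z^j)$, where $\eta_j=L\big/\big(D_{\mathcal K}\sqrt{n_1^2+\dots+n_j^2}\big)$.

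**Theorem 1.** *Suppose $\Delta_t\le\kappa Bd_t$ for all $t\le T$, where $\kappa$ need not be known. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\bar R_T\le\frac{R_T^{\rm scal}}T+O(B)\Big((1+\kappa)\Big(\frac{d_T}T\Big)^{1/3}+\sqrt{\frac\Lambda T}\Big).$$
*In particular, if $\varepsilon_T\le\varepsilon$, one can take $d_t=\varepsilon T$ and $\kappa=2$.*

The sequence $d_t$ can be computed from the contexts alone. Let $\mathcal X$ be a compact metric space, $W_1$ the Wasserstein distance, and $\hat P_t$ the empirical distribution of $x_1,\dots,x_t$. Set
$$d_t=\max_{s\le s'\le t}\ s\,W_1(\hat P_s,\hat P_{s'}).\tag{1}$$

**Theorem 2.** *For a fixed infinite sequence of contexts in a compact metric space, the following are equivalent.*

*(a) The empirical distribution oscillates slowly: $W_1(\hat P_{\lceil\lambda T\rceil},\hat P_T)\to0$ for every $\lambda\in(0,1)$.*

*(b) For every problem with Lipschitz $\mu$, and every scalar algorithm with $R_T^{\rm scal}\le o(T)$ almost surely, Algorithm 1 with (1) has $\limsup R_T\le0$ almost surely.*

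*(c) For every instance of Example 1 with Lipschitz $b(x)$ and $c(x)$, some action sequence, chosen with knowledge of all contexts, has $R_T\to0$.*

Scalar algorithms as in (b) are standard: discretize $\mathcal W\times\mathcal X$ and $\mathcal A$, run an adversarial bandit algorithm in each context cell, and refine slowly.

Condition (a) holds whenever $\hat P_T$ converges, hence for almost every path of a stationary process. It also holds for a binary sequence whose empirical frequency behaves like $\sin^2(\ln\ln T)$.

### 3.2 A faster reduction in fixed dimension

Let $\mathcal U\subset\mathbb R^{D+1}$ be the convex hull of the tangent functions $z\mapsto f(y)+\langle g,z-y\rangle$, where $y\in\mathcal K$ and $g$ is a supergradient at $y$. This set is compact, its slopes form $\mathcal W$, and on $\mathcal K$,
$$f=\min_{u\in\mathcal U}u,\qquad 0\le u-f\le B\quad(u\in\mathcal U).\tag{2}$$
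Put $k=\dim\mathcal U+1\le D+2$. Integrals over $\mathcal U$ use Lebesgue measure on its affine hull, and we treat them as exact. For real $t\in[0,T]$, let $Q_t(u)=\int_0^tu(r_{\lceil s\rceil})\,ds$.

> **Algorithm 2: Centroid.** Set $t_1=0$ and $U_1\equiv B$ on $\mathcal U$. For $j=1,2,\dots$:
>
> 1. Let $u_j=\int u\,U_j^{-k-1}\big/\int U_j^{-k-1}$. If $T-t_j\le1$, make no further update.
> 2. As the time $t=t_j+\gamma(T-t_j)$ advances, monitor
> $$Y=Q_t-(1-\gamma)Q_{t_j},\qquad X=Y-Y(u_j),\qquad \nu=\frac{k\int X_+U_j^{-k-1}}{(1-2\gamma)\int U_j^{-k}}.$$
> 3. End the block at the first time $t_{j+1}$ when $\nu=1/30$ or $\gamma=1/4$. Call the final values $\gamma_j,Y_j,X_j,\nu_j$.
> 4. Set $U_{j+1}=(1-2\gamma_j)U_j+X_j+(X_j)_+$.
>
> Round $t$ uses the slope of $u_j$, for the largest $j$ with $t_j\le t-1$.

The algorithm builds on re-solving (Jasin and Kumar, 2012) and on cutting-plane certificates (Nemirovski et al., 2010). Soft cuts of a log-concave density appear in Paes Leme et al. (2022), and means weighted by a learning rate in Koolen and van Erven (2015).

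**Theorem 3.** *Let $N_T=250(D+2)\ln(2T)$. Each of the following holds with probability at least $1-\delta$.*

*(i) Algorithm 2, which does not know the drift, satisfies*
$$R_T\le\frac{2R_T^{\rm scal}}T+6BN_T\,\varepsilon_T+12B\sqrt{\frac{N_T\Lambda}T}.$$

*(ii) If $\varepsilon\ge\max(\varepsilon_T,T^{-1/2})$, running Algorithm 2 afresh on consecutive windows of length $\lceil T\sqrt{N_T\varepsilon}\rceil$ gives*
$$\bar R_T\le\frac{2R_T^{\rm scal}}T+O\big(B\sqrt{N_T\Lambda\,\varepsilon}\big).$$

*Proof sketch (full proof in Appendix C).* For each tangent $u$, consider the value already collected plus the best value still to come. Up to a constant, $U_j$ is a lower bound on this unknown function of $u$. The term $X_j$ records what block $j$ collected. The term $(X_j)_+$ records that at least as much could be collected again. Log-concavity keeps $U_j$ positive and limits the number of blocks to $N_T$. Each block loses only $O(\Delta_T)$ to drift. ∎

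### 3.3 Lower bounds

**Theorem 4.** *There is an absolute constant $C$ such that the following holds whenever $CT^{-1/2}\le\varepsilon\le1/C$. All instances have two actions, noiseless rewards, and fixed context sequences with $\varepsilon_T\le\varepsilon$. The learner may know $\mu$, $T$ and $\varepsilon$.*

*(i) In Example 1, there is a sequence on which all choices of actions have $\bar R_T\ge B\sqrt\varepsilon/C$.*

*(ii) In Example 1, every algorithm has $\mathbb ER_T\ge B\varepsilon\ln(1/\varepsilon)/C$ on some sequence.*

*(iii) For every $D\ge C$, there is a problem with $D$ rewards in which every algorithm has $\mathbb ER_T\ge B\min(D^{1/3}\varepsilon,\ \varepsilon^{1/3})/C$ on some sequence.*

Since $R_T\le\bar R_T$, Theorems 1, 3 and 4 give Table 1. Part (iii) also shows that a polynomial factor in $D$ is unavoidable in Theorem 3(i).

## 4 Fair ranking with seasonal users

For nonsmooth objectives, Do et al. take $w_t=\nabla f_{t-1}(\hat s_{t-1})$, where $f_{t-1}$ is the Moreau envelope of $f$ with parameter $\beta_0/\sqrt t$. This rule can fail even when the feasible set stabilizes as fast as for an i.i.d. sample.

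**Proposition 5.** *For every $\beta_0>0$, there is a context sequence in Example 1 with $\varepsilon_T=O(T^{-1/2})$ on which this rule, with exact scalar maximization, has $\liminf R_T\ge1/8$.*

On the same sequence, Theorem 3(i) gives $R_T=\tilde O(T^{-1/2})$.

Now consider the full ranking model of Do et al., with linear item values, unknown context-dependent position weights, and the Gini objective. As scalar algorithm, take their FW-LinUCBRank with $w_t$ in place of the gradient. Their bound $R_T^{\rm scal}=\tilde O(\sqrt T)$ (their Appendix I) does not use the law of the contexts. It only needs predictable directions of norm at most $L$ with a positive utility coordinate, and on $\mathcal W$ this coordinate equals one.

If the laws $P_t$ have period $q$, then $H_t$ stays within $Bq/2$ of $t$ times the average over a period. Hence $\Delta_T\le Bq$. Showing only the dependence on $q$ and $T$, Algorithm 2 achieves
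$$R_T=\tilde O\big(q/T+1/\sqrt T\big)$$
with high probability, without knowing $q$. Periods up to $\sqrt T$ therefore leave the i.i.d. rate unchanged up to logarithms. The periodic models cited in Section 1 also allow dependence within a period, but their bounds remain $\sqrt{q/T}$ for independent draws.

## 5 Conclusion

We characterized the context sequences that allow vanishing CBCR regret, and found three distinct minimax rates under drift. For fair ranking, they show that optimality at a fixed audit date is much cheaper than optimality at all times.

Some gaps remain. The exponent of $D$ at a known horizon lies between $1/3$ and $1$, and the bounds on uniform regret in fixed dimension differ by a logarithm. Our lower bounds use nonsmooth objectives and measure drift only along $\mathcal W$. Smoothness, or a drift bound in all directions, may allow better rates.

## A Preliminaries

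**Consequences of bounded drift.** Let $\Phi_t(u)=\max_{s\in\mathcal S_t}u(s)=u(0)+h_t(\nabla u)$ and $\bar\Phi_t=\frac1t\sum_{i\le t}\Phi_i$. By (2) and the minimax theorem, $f_t^*=\min_{\mathcal U}\bar\Phi_t$. The definition of $\Delta_t$ then gives
$$|f_s^*-f_t^*|\le\min(\Delta_t/s,\,B)\qquad(s\le t).\tag{3}$$

The bound on $E_t=H_t-\frac tTH_T$ extends to real $t$ by linear interpolation. So for every real interval $I\subseteq[0,T]$ and every $u\in\mathcal U$,
$$\Big|\int_I\Phi_{\lceil s\rceil}(u)\,ds-|I|\,\bar\Phi_T(u)\Big|\le2\Delta_T.\tag{4}$$
Also $H_s-\frac stH_t=E_s-\frac stE_t$, so $\Delta_t\le2\Delta_T$ for $t\le T$. This proves the last sentence of Theorem 1.

**Concentration.** Let $s_t\in\mathcal S_t$ be the mean of $r_t$ given the past and $P_t$. Let $g_t=h_t(w_t)-\langle w_t,s_t\rangle\ge0$.

**Lemma 6.** *With probability at least $1-\delta$, for all integer intervals $I\subseteq[1,T]$ and all $t\le T$,*
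$$L\Big\|\sum_{i\in I}(r_i-s_i)\Big\|\le B\sqrt{|I|\Lambda},\qquad\sum_{i\le t}\langle w_i,s_i-r_i\rangle\le B\sqrt{T\Lambda},\qquad\sum_{i\le T}g_i\le R_T^{\rm scal}+B\sqrt{T\Lambda}.$$

*Proof.* A sum of $n$ Euclidean martingale differences of norm at most $D_{\mathcal K}$ has norm above $x$ with probability at most $2e^{-x^2/(2nD_{\mathcal K}^2)}$ (Pinelis, 1994). So the first bound fails with probability at most $2T^2e^{-2\Lambda}$.

Both $\langle w_i,r_i\rangle$ and the $i$-th term of $R_T^{\rm scal}$ have conditional range at most $B$, and the latter has conditional mean $g_i$. By the maximal Azuma–Hoeffding inequality, each remaining bound fails with probability at most $e^{-2\Lambda}$. ∎

The upper bounds are proved on this event. On it, $R_T^{\rm scal}\ge-B\sqrt{T\Lambda}$, and $\bar R_T\le B$ always holds. These two facts settle the cases called trivial below.

**Example 1.** Here $\mathcal W=\{(-w/2,w/2,1):|w|\le1\}$, which we identify with $[-1,1]$. The scalar reward is $\frac b2(1+a(c-w))$, so $2h_t(w)=b_t+b_t|c_t-w|$ on a fixed sequence. Put
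$$F_t(w)=\sum_{i\le t}b_i|c_i-w|,\qquad A_t=\sum_{i\le t}b_ia_i.$$
With minima over $[-1,1]$,
$$2tR_t=\min F_t-\min_w\sum_{i\le t}b_ia_i(c_i-w)=\min F_t-\sum_{i\le t}b_ia_ic_i+|A_t|.\tag{5}$$

## B Proofs of Section 3.1

### B.1 Proof of Theorem 1

The case $d_T>T$ is trivial. Fix $t\le T$ and truncate the last block at $t$. By the stopping rule, all blocks have length at most $\bar n=1+T^{1/3}d_T^{2/3}$.

Block $j$ has the convex loss $\ell_j(w)=\sum_{i\in\text{block }j}(\phi(w)+\langle w,r_i\rangle)$. The algorithm uses a subgradient of $\ell_j$ of norm at most $n_jD_{\mathcal K}$. The standard bound for projected gradient descent with nonincreasing steps bounds the regret over $J$ blocks by
$$\frac{(2L)^2}{2\eta_J}+\sum_{j\le J}\frac{\eta_j}2n_j^2D_{\mathcal K}^2\le\frac32B\Big(\sum_jn_j^2\Big)^{1/2}\le\frac32B\sqrt{T\bar n}.$$
Since $\min_{\mathcal W}\sum_j\ell_j=tf(\hat s_t)$, Lemma 6 yields
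$$tf(\hat s_t)\ge\sum_{i\le t}\big(\phi(w_i)+h_i(w_i)\big)-R_T^{\rm scal}-2B\sqrt{T\Lambda}-\tfrac32B\sqrt{T\bar n}.\tag{6}$$

Consider a completed block of length $n$ that ends at round $s$ and uses direction $w$. Its contribution to the sum in (6) is at least
$$n\big(\phi(w)+H_s(w)/s\big)-\Delta_s\ge nf_s^*-\Delta_s.$$
The stopping rule gives $d_s\le n(d_s/s)^{1/3}$, so $\Delta_s\le\kappa Bn(d_T/s)^{1/3}$. By (3),
$$f_s^*\ge f_t^*-B\min(\kappa d_T/s,1)\ge f_t^*-(1+\kappa)B(d_T/s)^{1/3}.$$

Over completed blocks, $\sum ns^{-1/3}\le\frac32T^{2/3}$. Each round of an unfinished block contributes at least $f_t^*-B$. The sum in (6) is therefore at least
$$tf_t^*-\tfrac32(1+2\kappa)Bd_T^{1/3}T^{2/3}-B\bar n.$$
Both $\bar n$ and $\sqrt{T\bar n}$ are at most $\sqrt T+d_T^{1/3}T^{2/3}$, which concludes the proof. ∎

### B.2 Proof of Theorem 2

**(a) implies (b).** The map $s\mapsto sW_1(\hat P_s,\hat P_T)$ changes by at most $\operatorname{diam}\mathcal X$ per step. Applying (a) on finite grids of values of $\lambda$ thus gives $\max_{s\le T}sW_1(\hat P_s,\hat P_T)=o(T)$. Hence $d_T=o(T)$.

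The functions $x\mapsto\max_a\langle w,\mu(x)a\rangle$ are Lipschitz uniformly in $w\in\mathcal W$. So $\Delta_t\le\kappa Bd_t$ for some finite $\kappa$ and all $t$. Apply Theorem 1 with $\delta=T^{-2}$ and the Borel–Cantelli lemma.

**(b) implies (c).** Use exact scalar maximization, and note that $R_T\ge0$ without noise.

**(c) implies (a).** Suppose (a) fails for some $\lambda$. By compactness, along a subsequence of $T$ and with $t=\lceil\lambda T\rceil$, we have $\hat P_t\to P$ and $\hat P_T\to P'\ne P$. Shifting and scaling a separating function gives a Lipschitz $c:\mathcal X\to[-\frac12,\frac12]$ with
$$\int c\,dP>0>\int c\,dP'.$$
Take $b=|c|$ and write $C_s=\sum_{i\le s}c_i$. For all $s$ and $w$,
$$F_s(w)\ge\sum_{i\le s}c_i(c_i-w)=F_s(0)-wC_s.\tag{7}$$

Suppose some action sequence has vanishing regret. For large $T$ in the subsequence, $C_T<0$, so by (7) $F_T$ has a minimizer $w\le0$. Let $J=\{i\le T:c_i>0,\ a_i=-1\}$. By (5),
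$$2TR_T\ge\sum_{i\le T}b_i\big(|c_i-w|-a_i(c_i-w)\big)\ge2\sum_{i\in J}c_i^2.$$
Cauchy–Schwarz gives $\sum_Jc_i=o(T)$. Therefore $A_t\ge C_t-2\sum_Jc_i=C_t-o(T)$.

At time $t$ we have $C_t>0$, and $F_t$ has a minimizer in $[-\frac12,\frac12]$. So (7) gives $\min F_t\ge F_t(0)-C_t/2$. Also $\sum_{i\le t}b_ia_ic_i\le F_t(0)$. By (5), $2tR_t\ge C_t/2-o(T)$. Hence $\liminf R_t\ge\frac14\int c\,dP>0$ along the subsequence, a contradiction. ∎

## C Proofs of Section 3.2

We use three standard facts about log-concave laws (see Lovász and Vempala, 2007). Their linear images are log-concave. In one dimension, their tail functions are log-concave. A nondegenerate centered log-concave variable is positive with probability at least $1/e$ (Grünbaum's inequality).

**Lemma 7.** *Let $\xi$ be centered and log-concave, with $\nu=\mathbb E\xi_+\le1/30$. Then $\mathbb Ee^{-\xi-\xi_+}\le1-\nu/2$ and $\mathbb Ee^{-2\xi}<\infty$.*

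*Proof.* We may assume $\nu>0$. Let $F(x)=\mathbb P(\xi>x)$. Log-concavity gives $F(x+y)F(0)\le F(x)F(y)$ for $x,y\ge0$. Integrating in $y$ gives $\int_x^\infty F\le e\nu F(x)$. Hence, for $n\ge1$,
$$\mathbb E\xi_+^{n+1}=(n+1)n\int_0^\infty x^{n-1}\Big(\int_x^\infty F\Big)dx\le(n+1)e\nu\,\mathbb E\xi_+^n.$$
The same argument applies to $-\xi$, so $\mathbb E\xi_\pm^n\le n!\,\nu(e\nu)^{n-1}$. Since $2e\nu<1$, the second claim follows.

For the first claim, use
$$e^{-x-x_+}\le1-x-x_++2x_+^2+\sum_{n\ge2}x_-^n/n!.$$
Its expectation is at most $1-\nu+4e\nu^2+e\nu^2/(1-e\nu)\le1-\nu/2$. ∎

**Lemma 8.** *For every reward sequence in $\mathcal K$, each $U_j$ is continuous and convex, with $0<U_j\le BT$. Algorithm 2 completes at most $N_T$ blocks.*

*Proof.* We argue by induction. Continuity and convexity are preserved because $X_j$ is affine. By (2),
$$|X_j|\le B\big(\gamma_j(T-t_j)+\gamma_jt_j\big)=\gamma_jBT,$$
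so the bound $BT$ is preserved as well.

Give the $k$-dimensional cone $\{(\eta,\eta u):\eta>0,\ u\in\mathcal U\}$ the probability density proportional to $e^{-\eta U_j(u)}$. This density is log-concave, since the perspective of a convex function is convex. In the coordinates $(\eta,u)$, it equals
$$\frac{\eta^{k-1}e^{-\eta U_j(u)}}{(k-1)!\,Z_j},\qquad\text{where }Z_j=\int U_j^{-k}.$$
The variable $\xi=\eta X_j(u)/(1-2\gamma_j)$ is linear on the cone, hence log-concave. Integrating out $\eta$ shows that $\mathbb E\xi_+=\nu_j\le1/30$. It also shows that $\mathbb E\xi=0$, by the choice of $u_j$. So Lemma 7 applies.

Finiteness of $\mathbb Ee^{-2\xi}$ forces $U_j+2X_j/(1-2\gamma_j)\ge0$ almost everywhere, and then everywhere by continuity. Thus $U_{j+1}\ge(1-2\gamma_j)U_j/2>0$. Moreover,
$$\frac{Z_{j+1}}{Z_j}=(1-2\gamma_j)^{-k}\,\mathbb Ee^{-\xi-\xi_+}\le(1-\gamma_j)^{-3k}e^{-\nu_j/2},$$
where we used $1-2\gamma\ge(1-\gamma)^3$ for $\gamma\le1/4$.

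After $N$ completed blocks, $\prod_j(1-\gamma_j)=(T-t_{N+1})/T\ge3/(4T)$. So at most $4\ln(2T)$ blocks have $\gamma_j=1/4$. Since $Z_{N+1}\ge T^{-k}Z_1$, we also get $\sum_j\nu_j/2\le4k\ln(2T)$. So at most $240k\ln(2T)$ blocks have $\nu_j=1/30$. ∎

### C.1 Proof of Theorem 3(i)

Let $V_j=Q_{t_j}+(T-t_j)\bar\Phi_T$. From the definition of $Y_j$,
$$V_{j+1}=(1-\gamma_j)V_j+Y_j.\tag{8}$$
For block $j$, let
$$n_j=t_{j+1}-t_j,\qquad G_j=\int_{t_j}^{t_{j+1}}g_{\lceil s\rceil}\,ds,\qquad e_j=2\Delta_T+B\sqrt{n_j\Lambda}+2B.$$

**Step 1: one block.** We claim that
$$Y_j\le\gamma_jV_j+e_j\ \text{ on }\mathcal U,\qquad Y_j(u_j)\ge\gamma_jV_j(u_j)-e_j-G_j.\tag{9}$$
Indeed, $Y_j-\gamma_jV_j=Q_{t_{j+1}}-Q_{t_j}-n_j\bar\Phi_T$. Replacing $r_t$ by $s_t$ changes this quantity by at most $B\sqrt{n_j\Lambda}+B$, by Lemma 6 and because at most two rounds are fractional.

Next, $u(s_t)\le\Phi_t(u)$ for every $u$. All rounds overlapping the block, except possibly the first, use the slope of $u_j$. They satisfy $u_j(s_t)=\Phi_t(u_j)-g_t$. The first satisfies $u_j(s_t)\ge\Phi_t(u_j)-B$. Now (9) follows from (4).

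**Step 2: an invariant.** Define $\theta_1=Tf_T^*-B$ and $\theta_{j+1}=\theta_j-3e_j-2G_j$. We show that
$$V_j\ge U_j+\theta_j\quad\text{on }\mathcal U.$$
This holds for $j=1$ because $\bar\Phi_T\ge f_T^*$.

Assume it holds for $j$. Then $V_j\ge\theta_j$ by Lemma 8. With $y=\gamma_j\theta_j-e_j-G_j$, the second part of (9) gives $Y_j\ge X_j+y$. The first part then gives $\gamma_jV_j\ge X_j+y-e_j$. We also have $\gamma_jV_j\ge\gamma_j\theta_j\ge y-e_j$. Together,
$$\gamma_jV_j\ge(X_j)_++y-e_j.$$
By (8),
$$\begin{aligned}V_{j+1}&=(1-2\gamma_j)V_j+\gamma_jV_j+Y_j\\&\ge(1-2\gamma_j)(U_j+\theta_j)+(X_j)_++X_j+2y-e_j=U_{j+1}+\theta_{j+1}.\end{aligned}$$

**Step 3: conclusion.** Let $N\le N_T$ be the number of completed blocks. At most one unit of time remains after them, so
$$Tf(\hat s_T)=\min_{\mathcal U}Q_T\ge\min_{\mathcal U}V_{N+1}-B\ge\theta_{N+1}-B.$$
Since $\sum_j\sqrt{n_j}\le\sqrt{NT}$,
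$$T\big(f_T^*-f(\hat s_T)\big)\le2\sum_tg_t+6N_T\Delta_T+(6N_T+2)B+3B\sqrt{N_TT\Lambda}.\tag{10}$$
The case $N_T>T$ is trivial. Otherwise $6N_T+2\le7\sqrt{N_TT}$, and Lemma 6 gives the stated bound. ∎

### C.2 Proof of Theorem 3(ii)

The case $N_T\varepsilon>1$ is trivial. Let $\ell\le T$ be the window length. The proof of (10) applies to each complete window with the same global function $\bar\Phi_T$, because (4) holds on every interval. So $\ell$ times the value of $f$ at the window's average reward is at least
$$\ell f_T^*-2\sum_{\text{window}}g_t-O(B)\big(N_T\varepsilon T+\sqrt{N_T\ell\Lambda}\big).$$

At any time $t\le T$, we sum these bounds using the concavity of $f$. The unfinished window costs at most $B\ell$, and $tf_t^*\le tf_T^*+\Delta_T$ by (3). Thus
$$\bar R_T\le\frac2T\sum_{t\le T}g_t+O(B)\Big(\frac{N_T\varepsilon T}\ell+\sqrt{\frac{N_T\Lambda}\ell}+\frac\ell T+\varepsilon\Big).$$
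Since $1/\ell\le1/(T\sqrt\varepsilon)\le\varepsilon$, Lemma 6 concludes the proof. ∎

## D Proof of Theorem 4

It suffices to obtain drift $O(\varepsilon)$ for all small $\varepsilon\ge T^{-1/2}$, and then to rescale $\varepsilon$ by a constant.

Each construction assumes that $T$ is a multiple of some $T_0=O(1/\varepsilon)$. For other $T$, append fewer than $T_0$ rounds with zero reward. This changes $\Delta_T$ by $O(T_0)=O(\varepsilon T)$. It leaves the cumulative regret unchanged, because the objectives are positively homogeneous. In all three constructions, $B$ is an absolute constant.

### D.1 Uniform regret

Let $M=\lceil\varepsilon^{-1/2}\rceil$ and $\theta=1/(8M)$. Use $2M$ seasons of length $\ell=T/(2M)$, with $b=1$ and $c$ alternating between $\theta$ and $-\theta$. Then $2h_t$ is within $\theta$ of its time average, and the deviations cancel over two seasons. Hence $\Delta_T\le\theta\ell/2=O(\varepsilon T)$.

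Call a round *wrong* if $a_tc_t<0$. If at least $T/4$ rounds are wrong, then (5) and $\min F_T=\theta T$ give $2TR_T\ge\theta T/2=T/(16M)$.

Otherwise some season has fewer than $\ell/4$ wrong rounds. Then $A_t$ changes by more than $\ell/2$ during that season, so $|A_t|>\ell/4$ at one of its endpoints $t$. There, $\min F_t\ge\theta(t-\ell)$ and $\sum_{i\le t}a_ic_i\le\theta t$. So (5) gives $2tR_t\ge\ell/4-\theta\ell\ge T/(16M)$.

In both cases, $\bar R_T\ge1/(32M)$. ∎

### D.2 The logarithmic factor

**Construction.** Let $\rho_i=2^{i-M-1}$ for $1\le i\le M+1$, and draw independent uniform signs $\sigma_1,\dots,\sigma_M$. A *cycle* has $2(M+1)$ rounds and visits each value $c=\pm\rho_i$ once. Epoch $j\le M$ consists of $n\rho_j^{-2}$ cycles.

In epoch $j$, the value $c=\pm\rho_i$ has weight $b=\rho_i(1\pm\theta_i)/2$, where $\theta_j=\sigma_j$, $\theta_{j+1}=-\sigma_j/4$, and the other $\theta_i$ are zero. The total weight of a cycle is the same in all epochs, and is less than $2$.

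We have $T=nT_0$ with $T_0=2(M+1)\sum_{i=1}^M4^i$. Choose $M=\Theta(\ln(1/\varepsilon))$ so that $T_0=\Theta(1/\varepsilon)$. Then $n=\Theta(\varepsilon T)$.

**Drift.** Since $|\pm\rho-w|=\max(|w|,\rho)\mp[w]_\rho$, a cycle of epoch $j$ adds to $F_t$ the function
$$G(w)-\tfrac12\sigma_j\rho_j\psi_j(w),\quad\text{where }G(w)=\sum_i\rho_i\max(|w|,\rho_i),\quad\psi_j(w)=2[w]_{\rho_j}-[w]_{2\rho_j}.$$
We have $G(0)\le G(w)\le G(0)+2w^2$. The function $\psi_j$ equals $w$ for $|w|\le\rho_j$, vanishes for $|w|\ge2\rho_j$, and satisfies $|\psi_j(w)|\le|w|$.

For each $w$, the perturbations of all cycles therefore have total absolute value at most
$$\frac n2\sum_{j:\,\rho_j>|w|/2}\frac{|w|}{\rho_j}\le2n.$$
An unfinished cycle contributes $O(1)$, so $\Delta_T=O(n)$. Also $\min F_T\ge pG(0)-2n$, where $p$ is the total number of cycles.

**Regret.** Consider the martingale $\omega_j=\frac1{12}\sum_{i\le j}\sigma_i\rho_i$. It satisfies $|\omega_j|\le\rho_j$ and $\mathbb E\omega_j^2\le\rho_j^2/108$. Contexts and actions in epoch $j$ are independent of the later signs. For one cycle of that epoch,
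$$\begin{aligned}\mathbb E\sum b_ta_t(c_t-\omega_M)&=\mathbb E\sum b_ta_t(c_t-\omega_j)\le\mathbb E\big[G(\omega_j)-\tfrac12\sigma_j\rho_j\omega_j\big]\\&\le G(0)+\frac{\rho_j^2}{54}-\frac{\rho_j^2}{24}\le G(0)-\frac{\rho_j^2}{50}.\end{aligned}$$
Taking $w=\omega_M$ in the second minimum of (5) gives $2T\,\mathbb ER_T\ge n(M/50-2)$. For small $\varepsilon$ this is $\Omega(\varepsilon T\ln(1/\varepsilon))$. Some fixed choice of signs does at least as badly as the average. ∎

### D.3 High dimension

We use the halving adversary from online load balancing (Azar et al., 1995), and compress it to polynomial dimension.

**Embedding.** Take a complete binary tree of depth $M\ge8$, with orthonormal vectors $e_v$ indexed by its non-root nodes. For a leaf $\pi$, let $\mathbf 1_\pi$ be the sum of the $M$ vectors along its path. Let $E_\pi$ be the span of these vectors and those of their siblings.

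Let $\Pi$ have $D$ rows and i.i.d. $\mathcal N(0,1/D)$ entries. On a fixed subspace of dimension $q$, its singular values are within $(\sqrt q+x)/\sqrt D$ of $1$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Apply this with $x=2\sqrt M$ to the $4^M$ subspaces $E_\pi+E_{\pi'}$, each of dimension at most $4M$. If $D\ge576M^3$, some $\Pi$ satisfies
$$|\langle\Pi y,\Pi y'\rangle-\langle y,y'\rangle|\le\frac{\|y\|\,\|y'\|}{2M}\qquad\text{for all }\pi,\pi'\text{ and }y,y'\in E_\pi+E_{\pi'}.\tag{11}$$

**Construction.** Let $w_\pi=\Pi\mathbf 1_\pi/\sqrt M$ and $f(z)=\min_\pi\langle w_\pi,z\rangle$. A context is an internal node. An action selects one of its children $v$ and yields the reward $-\alpha\Pi e_v$, where $\alpha\in(0,1]$. We can take $L=2$ and let $\mathcal K$ be the ball of radius $2$. Then $\mathcal W=\operatorname{conv}\{w_\pi\}$.

Draw a uniform leaf $\pi$. Starting from the root, present each of its $M$ proper ancestors for $\ell=T/M$ rounds.

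**Drift.** At any time, the vector $y\ge0$ that counts the selected children lies in $E_\pi$ and has norm at most $\ell\sqrt M$. Let $\zeta=\alpha\ell/\sqrt M$. By (11), the cumulative reward $z=-\alpha\Pi y$ satisfies, for every leaf $\pi'$,
$$\Big|\langle w_{\pi'},z\rangle+\frac\zeta\ell\langle\mathbf 1_{\pi'},y\rangle\Big|\le\frac\zeta2.\tag{12}$$
Hence $H_t\le\zeta/2$ on $\mathcal W$.

Now consider always selecting the child that is off the path to $\pi$. Any path contains at most one of these children, so $\langle\mathbf 1_{\pi'},y\rangle\le\ell$ for all $\pi'$. This gives $H_t\ge-3\zeta/2$ on $\mathcal W$ and $Tf_T^*\ge-3\zeta/2$. In particular, $\Delta_T\le2\zeta$.

**Regret.** Given the learner's observations, each child of the current context is equally likely to lie on the path. So $\mathbb E\langle\mathbf 1_\pi,y\rangle=M\ell/2$ at time $T$. By (12), $\mathbb E[Tf(\hat s_T)]\le-(M-1)\zeta/2$. Therefore $T\,\mathbb ER_T\ge(M/2-2)\zeta\ge M\zeta/4$.

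Take $M=\lfloor\min((D/576)^{1/3},\varepsilon^{-2/3})\rfloor$ and $\alpha=\varepsilon M^{3/2}$. Then $\zeta=\varepsilon T$, and $\mathbb ER_T\ge M\varepsilon/4$ for some fixed leaf. ∎

## E Proof of Proposition 5

Take $b=1$ and an integer $q\ge16\beta_0^2$. For $j=1,2,\dots$, present $qj$ rounds with $c=\frac12$, followed by $qj$ rounds with $c=-\frac12$. Deviations cancel over each pair of seasons, so $\Delta_T=O(\sqrt T)$.

The Moreau envelope with parameter $\beta$ equals $\min_g\{\langle g,z\rangle+\frac\beta2\|g\|^2\}$ over $g=(-w/2,w/2,1)$ with $|w|\le1$. Its gradient is the minimizer, given by $w=[(z_1-z_2)/\beta]_1$. So for $t\ge2$ the algorithm uses
$$w_t=\Big[\frac{\sqrt t\,A_{t-1}}{\beta_0(t-1)}\Big]_1$$
and maximizes $a(c_t-w_t)$. If $|A_{t-1}|\ge\beta_0\sqrt t$, then $|w_t|=1$ and the action decreases $|A|$. By induction, $|A_t|\le\beta_0\sqrt t+1$.

Each season of pair $j$ thus contributes at most $\beta_0\sqrt q\,(j+1)+1$ to $\sum a_ic_i$. At $T=qn(n+1)$, this sum is at most
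$$(1+o(1))\,T\beta_0/\sqrt q\le(1+o(1))\,T/4,$$
while $\min F_T=T/2$. By (5), $R_T\ge1/8-o(1)$. Between consecutive times of this form, $TR_T$ changes by $O(\sqrt T)$, so the bound holds for all $T$. ∎
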